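\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\faq}{\mathsf{FAQ}}
\newcommand{\faqw}{\mathsf{faqw}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\ow}{\mathsf{ow}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\IO}{\mathsf{InsideOut}}
\newcommand{\xor}{\mathbin{\mathrm{xor}}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\agg}[1]{\mathop{{\textstyle\bigoplus}^{#1}}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}

\title{When Does the Order of Aggregates Matter?\\
Functional Aggregate Queries over Finite Regular Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
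\maketitle

\begin{abstract}
Abo Khamis, Ngo and Rudra showed that two different semiring aggregates in a functional aggregate query ($\faq$) never commute. Their $\faq$-width therefore charges for every alternation of aggregates. We ask which of these charges are necessary. We answer the question for queries with semiring aggregates and no free variables, over every finite algebra whose additions are \emph{regular}. This class includes all ring additions and all idempotent additions on finite sets.

Each regular addition has a natural partial order. We show that an alternation is a computational barrier exactly when the order of the inner aggregate is not contained in the order of the outer one. Charging only for barriers gives the \emph{order width}, which can be $1$ when the $\faq$-width is arbitrarily large. Consider a recursively enumerable class of queries with boundedly many alternations, and with bounded arity or bounded fractional hypertree width. If its order width is bounded, it can be evaluated in deterministic polynomial time. Otherwise it is $\mathsf W[1]$-hard under randomized reductions.

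Assuming that Clique has no randomized fixed-parameter algorithm, we also characterize, for bounded arity, three kinds of finite regular algebras: those for which the bound on alternations can be dropped, those for which $\faq$-width is the tractability frontier, and those for which the order of aggregates never affects tractability.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivating examples}

Let $+_a$ and $+_b$ be two additions that form semirings with the same multiplication. Consider the star query
\begin{equation}\label{eq:star}
 \agg{a}_{x_1}\cdots\agg{a}_{x_k}\ \agg{b}_{y}\ \prod_{i=1}^k\psi_i(x_i,y).
\end{equation}
If $a=b$, we eliminate $y$ last and spend near-linear time. If $a\ne b$, every equivalent variable ordering eliminates $y$ first \cite{FAQ}. The $\faq$-width is then $k$, and variable elimination can take time $N^k$ on tables of size $N$. This analysis is the same for all pairs of different additions, but the complexity of the query is not. The claims in the next three examples follow from our results.

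\begin{ex}[Disjunction and parity]\label{ex:bool}
Take the domain $\{0,1\}$ with the additions $\vee$ and $\xor$. With $\xor$ outside and $\vee$ inside, \eqref{eq:star} is the parity of the number of answers to a conjunctive query, and is hard. With $\vee$ outside and $\xor$ inside, it can be evaluated in time polynomial in $k$ and $N$.
\end{ex}

\begin{ex}[Maximum and least common multiple]\label{ex:lcm}
Fix an integer $t\ge3$. Take the natural numbers under multiplication, and identify all numbers above $t$. Both $\max$ and $\lcm$ are additions, where $\lcm(0,v)=v$. The star is easy with $\max$ outside, and hard with $\lcm$ outside.
\end{ex}

\begin{ex}[Two ring structures]\label{ex:rings}
Multiplication modulo $4$ distributes over addition modulo $4$ and over bitwise $\xor$. Acyclic queries are easy however often these two aggregates alternate. Multiplication modulo $5$ distributes over $+$ and over $u\boxplus v=(u^3+v^3)^3$. For this pair, acyclic queries are easy for each fixed number of alternations, and hard when that number is unrestricted.
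\end{ex}

\subsection{The problem}

An \emph{algebra} consists of a commutative monoid $(D,\cdot,1)$, an element $0\ne1$, and a finite set $\Omega$ naming distinct operations $+_a$, such that each $(D,+_a,\cdot,0,1)$ is a commutative semiring. A finite algebra is \emph{regular} if for each $a$ there is an $m_a\ge1$ such that the $+_a$-sum of $m_a+1$ copies of $1$ equals $1$. The least such $m_a$ is the \emph{period} of $a$. An idempotent addition has period $1$, and the period of a ring addition is the characteristic. Saturating counters are not regular. Unless we say otherwise, the algebra is fixed, finite and regular.

Throughout, a \emph{query} is an expression
\[
 \varphi=\agg{a_1}_{x_1}\cdots\agg{a_n}_{x_n}\ \prod_{S\in\calE}\psi_S(\mathbf x_S),
\]
where $\calH=([n],\calE)$ is a hypergraph in which every vertex lies in some hyperedge. We call $a_i\in\Omega$ the \emph{tag} of $x_i$. In the terms of \cite{FAQ}, there are no free variables and no product aggregates.

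For a class $\Phi$ of queries, the problem $\faq(\Phi)$ is to evaluate a given $\varphi\in\Phi$. The input also contains a finite domain for each variable and a separate factor $\psi_S$ for each hyperedge, given as the list of its nonzero entries. We write $N$ for the size of the whole input, including $\varphi$.

We call $\faq(\Phi)$ \emph{hard} if Clique reduces to it by a randomized fixed-parameter Turing reduction, with parameter $|\varphi|$. A hard problem is not fixed-parameter tractable (FPT), unless Clique has a randomized FPT algorithm.

\subsection{Paper organization}

Section~\ref{sec:summary} states the results, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} gives the definitions and their basic properties. The algorithm is in Section~\ref{sec:algo}. The lower bounds and the proofs of the corollaries are in Section~\ref{sec:lower}.

\section{Summary of contributions}\label{sec:summary}

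\subsection{Conceptual contribution}

The \emph{natural order} of an addition is defined by
\[
 v\le_a v'\quad\Longleftrightarrow\quad v'=v+_ae\ \text{ for some $e$ with }e+_ae=e.
\]
For an idempotent addition it is the semilattice order. For a ring addition it is equality.

The expression tree of \cite{FAQ} groups the variables of a query into nodes, each with a single tag. We call a node a \emph{barrier} if the natural order of its tag is not contained in that of its parent's tag. The $\faq$-width $\faqw$ is bounded precisely when the fractional hypertree width $\fhtw$ is bounded and the boundary of \emph{every} subtree has bounded fractional edge cover number. Our \emph{order width} $\ow$ imposes the second condition only at barriers (Definition~\ref{def:ow}). Thus
\[
 \fhtw(\calH)\le\ow(\varphi)\le\faqw(\varphi).
\]

Additions with the same natural order are \emph{twins}. An alternation between twins is never a barrier, but many such alternations can add up. They do not add up if the twins are \emph{nilpotent}, which means roughly that they cannot express arbitrarily long conjunctions (Definition~\ref{def:gate}). The \emph{depth} of a query counts nested alternations between consecutive barriers, ignoring those inside a nilpotent twin class (Definition~\ref{def:depth}).

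\subsection{Main technical contributions}

\begin{thm}[Algorithm]\label{thm:algo}
Fix a finite regular algebra and constants $w,\delta$. Queries of order width at most $w$ and depth at most $\delta$, of any arity, can be evaluated deterministically in time polynomial in $N$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Fix a finite regular algebra. Let $\Phi$ be a recursively enumerable class of queries of bounded arity or of bounded fractional hypertree width. If $\Phi$ has unbounded order width, then $\faq(\Phi)$ is hard.
\end{thm}

The two theorems give a dichotomy for all such classes of bounded depth. The depth is bounded whenever the number of alternations in the prefix is bounded. It is bounded for \emph{all} queries if every twin class is nilpotent, for instance if no two additions have the same natural order.

No choice of variable ordering can give Theorem~\ref{thm:algo}, as the star shows. The algorithm instead splits each aggregate into two parts. One is a \emph{shadow}: a lower bound in the natural order that is computed by polynomials of bounded degree over a prime field. The other is an idempotent, which is determined by boundedly many witnesses. Containment of the orders allows an outer aggregate to compute its own shadow from the shadows of the inner ones. We then search for all witnesses at once by linear algebra, on a tree decomposition that need not respect the order of the aggregates.

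\subsection{Highlights of the corollaries}

Call a width measure \emph{the frontier} for an algebra if, for every recursively enumerable class $\Phi$ of bounded arity, $\faq(\Phi)$ is FPT exactly when the measure is bounded on $\Phi$. There is no restriction on depth in this definition.

\begin{cor}\label{cor:frontier}
Assume that Clique has no randomized FPT algorithm. For every finite regular algebra:
\begin{enumerate}
\item[(a)] $\faqw$ is the frontier if and only if the natural orders of different additions are incomparable under inclusion;
\item[(b)] $\fhtw$ is the frontier if and only if $\Omega$ is nilpotent;
\item[(c)] $\ow$ is the frontier if and only if every twin class is nilpotent.
\end{enumerate}
\end{cor}

Our reduction also applies to the usual numerical aggregates, where no alternation is free.

\begin{cor}\label{cor:reals}
Over the nonnegative rationals with the additions $+$ and $\max$, let $\Phi$ be a recursively enumerable class of bounded arity or of bounded fractional hypertree width. Then $\faq(\Phi)$ is solvable in polynomial time if $\faqw$ is bounded on $\Phi$, and is hard otherwise.
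\end{cor}

Table~\ref{tab:results} lists the outcomes for our examples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Domain & Aggregates & Deciding width\\
\midrule
$\{0,1\}$ & $\vee$ outside, $\xor$ inside & $\fhtw$\\
$\{0,1\}$ & $\xor$ outside, $\vee$ inside & $\faqw$\\
capped integers & $\max$ outside, $\lcm$ inside & $\fhtw$\\
capped integers & $\lcm$ outside, $\max$ inside & $\faqw$\\
$\mathbb Z_4$ & $+$ and $\xor$, any prefix & $\fhtw$\\
$\mathbb Z_5$ & $+$ and $\boxplus$, boundedly many alternations & $\fhtw$\\
$\mathbb Q_{\ge0}$ & $+$ and $\max$, any prefix & $\faqw$\\
\bottomrule
\end{tabular}
\caption{A recursively enumerable class of bounded arity is solvable in polynomial time if the listed width is bounded, and is hard otherwise. The exponent of the $\IO$ algorithm of \cite{FAQ} is $\faqw$ in every row.}
\label{tab:results}
\end{table}

\section{Related work}\label{sec:related}

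\subsection{Queries with several aggregates}

The expression tree, the $\faq$-width and $\IO$ are due to Abo Khamis, Ngo and Rudra \cite{FAQ}. Joglekar, Puttagunta and R\'e \cite{AJAR} developed a parallel theory using decompositions that respect the aggregation order. In knowledge compilation, Kiesel, Totis and Kimmig \cite{KTK} relax the order constraint for variables that are functionally determined by the outer ones. Wang et al.\ \cite{Atlas} give sufficient conditions for passing between semirings, namely additivity of the map or determinism of the circuit. Theorem~\ref{thm:algo} needs no such property of the data, and the identity map between two different additions is never additive.

\subsection{Dichotomies for particular aggregates}

Pichler and Skritek \cite{PS} showed that counting answers is hard even for acyclic conjunctive queries. Durand and Mengel \cite{DM} introduced the quantified star size to explain this, and Chen and Mengel \cite{CM} completed the classification for bounded arity. Chen and Dalmau \cite{CD} classified quantified conjunctive queries by their prefixed graphs. Chen, Mogavero and Thompson \cite{CMT} recently proved that syntactic rewriting attains the minimum logical width of self-join-free queries of that kind.

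In each of these results the aggregates are fixed in advance, and the syntactic obstruction to reordering them is also a true obstruction. Corollary~\ref{cor:reals} is a result of the same kind, and our reduction follows the pattern of the star-size reductions. The treewidth part of our lower bound is the grid construction of Grohe, Schwentick and Segoufin \cite{GSS}. We know of no earlier classification of $\faq$ in which the aggregates vary.

\subsection{Algebraic techniques}

The asymmetry between disjunction and parity is familiar from Valiant and Vazirani \cite{VV}, and from the algorithms of Williams and Yu \cite{WY} for orthogonal vectors over finite fields. The easy star of Example~\ref{ex:bool} is an identity test, which the basis method of Raz and Shpilka \cite{RS} solves. Our Lemma~\ref{lem:basis} is their method on a tree. Expressing counts modulo a prime power through binomial coefficients is standard; see Beigel and Tarui \cite{BT}.

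The natural order comes from the theory of inverse semigroups \cite{Howie}, where it is usually written in the opposite direction. Our notion of nilpotence is modeled on the description of supernilpotent algebras by absorbing polynomials \cite{AM}, which is central to circuit satisfiability over finite algebras \cite{IK}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Covers and tree decompositions}

For a set $X$ of variables, $\rho^*(X)$ is the least weight of a fractional cover of $X$ by hyperedges of $\calH$. It is monotone and subadditive. The width $\fhtw(\calH)$ is the minimum of $\max_t\rho^*(\chi(t))$ over all tree decompositions $(T,\chi)$ of $\calH$.

Let $J(X)$ be the set of assignments to $X$ that agree, for each hyperedge $S$ meeting $X$, with some nonzero entry of $\psi_S$. Every full assignment with a nonzero product restricts to a member of $J(X)$. We use two published results.
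\begin{itemize}
\item The set $J(X)$ can be listed in time $N^{\rho^*(X)+O(1)}$ \cite{GM}.
\item For fixed $w$, given $\calH$ with $\fhtw(\calH)\le w$, a decomposition of width $O(w^3)$ can be found in polynomial time \cite{Marx10}.
\end{itemize}
By duplicating bags, we may assume that $T$ is rooted and binary.

\subsection{The expression forest}

We use the expression tree of \cite[Definition~6.1]{FAQ} without its empty root. For each connected component of $\calH$, the longest initial run of its variables with a common tag becomes a node. Its subtrees are built recursively from the components that remain when this run is deleted. Finally, every node with the same tag as its parent is merged into that parent.

For a node $L$, let $V_L$ be the set of variables in its subtree. Let $U_L$ be the set of variables outside $V_L$ that share a hyperedge with a member of $V_L$. The construction has the following properties.
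\begin{itemize}
\item Each hyperedge lies along one root-to-leaf path. Hence $U_L$ lies in the strict ancestors of $L$.
\item Each set $V_L$ is connected in $\calH$.
\item A node and its parent have different tags.
\end{itemize}
Call an ordering of the variables \emph{top-down} if it lists each node before its descendants. Rearranging the prefix of $\varphi$ into a top-down ordering preserves its value \cite[Theorem~6.8]{FAQ}. Also $\faqw(\varphi)\ge\fhtw(\calH)$, and $\faqw(\varphi)\ge\rho^*(U_L)$ for all $L$ \cite[Lemma~7.1]{FAQ}.

\subsection{Natural orders}

Let $m$ be the least common multiple of the periods, and let $\omega_a$ be the $+_a$-sum of $m$ copies of $1$. Two nonempty $+_a$-sums of copies of $1$ are equal exactly when their lengths agree modulo $m_a$. Hence
\[
 \omega_a\omega_a=\omega_a,\qquad \omega_a+_a\omega_a=\omega_a,\qquad v+_a\omega_av=v .
\]
The element $\omega_av$ is the sum of $m$ copies of $v$, and the idempotents of $+_a$ are the members of $\omega_aD$.

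\begin{lmm}\label{lem:order}
Fix $a\in\Omega$ and omit it from the notation.
\begin{enumerate}
\item[(i)] We have $v\le v'$ if and only if $v+\omega v'=v'$. The relation $\le$ is a partial order. It is preserved by adding, or multiplying by, a fixed element.
\item[(ii)] For each idempotent $e$, the set $G_e=\{v:\omega v=e\}$ is an abelian group under $+$, with identity $e$ and exponent dividing $m_a$. Its elements are pairwise incomparable.
\item[(iii)] If $b$ is a twin of $a$, then $\omega_b=\omega$, and $v+_be=v+e$ for all $v$ and all idempotents $e$.
\end{enumerate}
\end{lmm}

\begin{proof}
(i) If $v'=v+e$ with $e$ idempotent, then $\omega v'=\omega v+e$, so $v+\omega v'=v'$. The converse holds because $\omega v'$ is idempotent. Reflexivity, transitivity and the preservation claims follow from the definition. If $v\le v'\le v$, then $\omega v=\omega v+\omega v'=\omega v'$, and so $v'=v+\omega v=v$.

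(ii) The sum of $m_a$ copies of $v\in G_e$ is $e$, and the sum of $2m-1$ copies is an inverse of $v$. If $v\le v'$ in $G_e$, then $v'=v+e=v$.

(iii) The idempotents are the elements above $0$. So $\omega D=\omega_bD$, which gives $\omega=\omega\omega_b=\omega_b$. The sum of two idempotents is their least upper bound among the idempotents, so it is the same for both additions. Now $u=v+e$ lies above $v$. Therefore $u=v+_b\omega u=v+_b\omega v+_be=v+_be$.
\end{proof}

\subsection{Gates and nilpotence}

Let $b_1\cdots b_r$ be a word over $\Omega$, and let $Y=I_1\times\dots\times I_r$ be a product of finite nonempty sets. The \emph{nested sum} of a labeling $\ell:Y\to D$ is
\[
 \val(\ell)=\agg{b_1}_{i_1\in I_1}\cdots\agg{b_r}_{i_r\in I_r}\ell(i_1,\dots,i_r).
\]
We call the members of $Y$ \emph{leaves}. Any expression built from additions can be written in this form by padding it with zeros.

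\begin{defn}[Gates and nilpotent sets]\label{def:gate}
A \emph{$K$-input formula} over a word is a nested sum in which each label is a function of one of the Boolean inputs $z_1,\dots,z_K$. It is a \emph{gate against $a$} if it takes a value $v'$ at the all-ones input and a single value $v$ at all other inputs, where $v'\not\le_av$. A nonempty set $A\subseteq\Omega$ is \emph{nilpotent} if, for some $K$, no $K$-input formula with additions from $A$ is a gate against a member of $A$.
\end{defn}

Fixing some inputs of a gate to $1$ leaves a gate on the others. So a nilpotent set has no gates with more than $K$ inputs either.

\begin{lmm}\label{lem:gates}
\begin{enumerate}
\item[(i)] If ${\le_c}\not\subseteq{\le_b}$, then for every $K$ there is a $K$-input gate against $b$ over the word $c$.
\item[(ii)] If there is a $K$-input gate against $b$ over a word $\mathbf c$, then for every $a$ there is a $K$-input gate against $a$ over the word $b\mathbf c$.
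\item[(iii)] The members of a nilpotent set are twins, and every singleton is nilpotent.
\end{enumerate}
\end{lmm}

\begin{proof}
(i) Choose $v'\le_cv$ with $v'\not\le_bv$. Take the $+_c$-sum of $v'$ and of $K$ labels, where the $j$th label is $0$ if $z_j=1$ and $\omega_cv$ otherwise.

(ii) If ${\le_b}\not\subseteq{\le_a}$, use (i), with singleton index sets for $\mathbf c$. So assume ${\le_b}\subseteq{\le_a}$. Let $g$ be the given gate, with values $v'\not\le_bv$, and write $+$ for $+_b$. For each constant $s$, the expression $s+g$ is a formula over $b\mathbf c$. Suppose none of them is a gate against $a$. Then $s+v'\le_as+v$ for all $s$. Taking $s=\omega_bv$ gives $v'+\omega_bv\le_av$. On the other hand,
\[
 v\ \le_a\ v+\omega_bv'\ \le_a\ v'+\omega_bv .
\]
The first step uses ${\le_b}\subseteq{\le_a}$. The second replaces $m-1$ of the $m$ copies of $v'$ by $v$, one at a time. By antisymmetry $v'+\omega_bv=v$, which contradicts $v'\not\le_bv$.

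(iii) The first claim follows from (i). A two-input formula with a single addition has the form $g_1(z_1)+g_2(z_2)$, so $g(1,1)+g(0,0)=g(1,0)+g(0,1)$. For a gate this says $v'+v=v+v$. Adding $m-1$ copies of $v$ gives $v'+\omega v=v$, a contradiction.
\end{proof}

\begin{ex}[Example~\ref{ex:rings} continued]
In a formula over $\mathbb Z_4$ with $+$ and $\xor$, the low bit is an affine function of the inputs over $\mathbb F_2$. Each carry is a product of two low bits, so the high bit has degree at most $2$. Hence there is no three-input gate, and the pair is nilpotent. Over $\mathbb Z_5$, Boolean inputs satisfy $z_1z_2=(z_1\boxplus z_2)+4z_1+4z_2$. Iterating this identity gives gates with any number of inputs, so that pair is not nilpotent.
\end{ex}

\subsection{Order width and depth}

\begin{defn}[Order width]\label{def:ow}
A node with tag $c$ whose parent has tag $b$ is a \emph{barrier} if ${\le_c}\not\subseteq{\le_b}$. The \emph{order width} $\ow(\varphi)$ is the maximum of $\fhtw(\calH)$ and of $\rho^*(U_C)$ over all barriers $C$.
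\end{defn}

\begin{defn}[Zones, segments and depth]\label{def:depth}
Deleting the edge above each barrier cuts the forest into \emph{zones}. A \emph{twin class} is a maximal set of twins in $\Omega$. Keeping only the edges whose two tags lie in one nilpotent twin class cuts the zones further into \emph{segments}. The \emph{depth} of $\varphi$ is the largest number of segments on a downward path inside a zone.
\end{defn}

The depth is at most the number of runs of equal tags in the prefix. If all twin classes are nilpotent, the depth is at most $|\Omega|$, because the order strictly shrinks from each segment of a zone to the next.

The segments form a rooted forest. We identify a zone or a segment with its set of variables. For a segment $B$, we write $V_B$ and $U_B$ for the sets belonging to its top node. An \emph{exit} of a zone is a barrier whose parent lies in that zone.

\begin{lmm}\label{lem:td}
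Let $(T,\chi)$ be a tree decomposition of $\calH$ of fractional width at most $w$. Suppose that $\rho^*(U_C)\le w$ for all barriers $C$, and that the depth is at most $\delta$. Put $w'=w+w^2$. For a zone $W$, define
\[
 \chi_W(t)=W\cap\Bigl(\chi(t)\cup\bigcup\{U_C: C\text{ an exit of }W,\ V_C\cap\chi(t)\ne\emptyset\}\Bigr).
\]
\begin{enumerate}
\item[(i)] $(T,\chi_W)$ is a tree decomposition of the hypergraph $\calH_W$ on $W$ whose hyperedges are the sets $S\cap W$ for $S\in\calE$ and $U_C\cap W$ for exits $C$. Moreover $\rho^*(\chi_W(t))\le w'$.
\item[(ii)] For each segment $B$ of $W$, the nodes $t$ with $\chi_W(t)\cap V_B\ne\emptyset$ form a subtree $T_B$. Each $t$ lies in at most $\delta w'$ of these subtrees.
\end{enumerate}
\end{lmm}

\begin{proof}
(i) Since $V_C$ is connected, the bags meeting it form a subtree. This subtree already contains an occurrence of each member of $U_C$. So adding $U_C$ to all its bags preserves the decomposition property. No hyperedge meets the sets $V_C$ of two different exits. Hence at most $w$ of these sets meet $\chi(t)$, and subadditivity gives the bound.

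(ii) The set $V_B\cap W$ is connected in $\calH_W$, because a passage through $V_C$ can be replaced by the hyperedge $U_C\cap W$. So $T_B$ is a subtree. Now fix $t$. The segments $B$ with $t\in T_B$ are closed under taking ancestors in the zone. For each lowest such $B$, pick a variable in $\chi_W(t)\cap V_B$. No two of these variables share a hyperedge of $\calH$, so there are at most $w'$ of them.
\end{proof}

\begin{rmk}\label{rmk:faqw}
Suppose that $\fhtw(\calH)\le w$ and $\rho^*(U_L)\le w$ for \emph{all} nodes $L$. Apply the construction of the lemma with each node as its own zone, and order each node $L$ according to the resulting decomposition. When a variable of $L$ is eliminated, it and its neighbors lie in one bag together with $U_L$; see the proof of \cite[Theorem~7.2]{FAQ}. Hence $\faqw(\varphi)\le w^2+2w$. In particular, for queries in which all non-root nodes are barriers, $\ow$ is bounded if and only if $\faqw$ is.
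\end{rmk}

\section{The algorithm}\label{sec:algo}

\subsection{Warm-up: testing a sum for a nonzero entry}

\begin{lmm}\label{lem:basis}
Fix a prime $p$. Let $Q(\mathbf z)=\sum_{\mathbf u}\prod_j\theta_j(\mathbf z,\mathbf u)$ over $\mathbb F_p$, where each factor can be evaluated in polynomial time. Suppose we are given a binary tree decomposition of the scopes of the factors. Suppose also that each bag comes with a list that contains the restriction of every assignment with a nonzero product. Then we can decide whether $Q$ is identically zero in time polynomial in the size of these data.
\end{lmm}

\begin{proof}
Add the indicator of each list as a factor, which does not change $Q$. Assign each factor to a bag containing its scope. Say that a variable is forgotten at the highest bag containing it.

For a node $t$, fix the $\mathbf z$-variables forgotten in its subtree. Multiply the factors assigned to the subtree, and sum over the $\mathbf u$-variables forgotten there. The result is a vector indexed by the listed assignments to the remaining variables of the bag. Let $E_t$ be the span of these vectors, over all choices of the fixed $\mathbf z$-variables.

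Once the $\mathbf z$-variables forgotten at $t$ itself are fixed, the vector at $t$ is a multilinear function of the vectors at its children. These can be chosen independently of each other. So $E_t$ is spanned by the images of the children's basis vectors, taken over the listed choices at $t$. There are polynomially many images, and Gaussian elimination reduces them to a basis. Finally, $Q$ is identically zero exactly when the space at the root is zero.
\end{proof}

With $p=2$ and the lists $J(\chi(t))$, this evaluates a run of $\vee$ followed by a run of $\xor$ on any hypergraph of bounded fractional hypertree width. We now reduce the general case to this lemma.

\subsection{Reducing to one prime}

Let $\varepsilon\varepsilon=\varepsilon\neq0$. Then $\varepsilon D$ is a regular algebra with unit $\varepsilon$, and $v\mapsto\varepsilon v$ respects multiplication and all the additions.

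\begin{lmm}\label{lem:split}
There are multiplicative idempotents $\varepsilon_1,\dots,\varepsilon_s$ such that $v\mapsto(\varepsilon_iv)_i$ is injective and, in each algebra $\varepsilon_iD$, all periods are powers of a single prime.
\end{lmm}

\begin{proof}
We use induction on $|D|$. If the periods are not all powers of one prime, we find two multiplicative idempotents $\varepsilon,\varepsilon'\ne1$ such that $v\mapsto(\varepsilon v,\varepsilon'v)$ is injective. This suffices: neither $\varepsilon D$ nor $\varepsilon'D$ contains $1$, so both are smaller than $D$, and a zero idempotent can be discarded.

Suppose first that $m_a=qq'$ with coprime $q,q'>1$. Let $\varepsilon$ be a $+_a$-sum of copies of $1$ whose length is $1$ modulo $q$ and $0$ modulo $q'$. Define $\varepsilon'$ with the roles reversed. Both are multiplicative idempotents different from $1$, and $v=\varepsilon v+_a\varepsilon'v$.

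Otherwise there are $a,b$ whose periods are nontrivial powers of different primes $p,q$. Take $\varepsilon=\omega_a$ and $\varepsilon'=\omega_b$. Consider a nonempty fiber $X=\{v:\omega_av=e,\ \omega_bv=e'\}$. For the addition $+_a$, multiplication by $\omega_b$ is a homomorphism from the $p$-group $G_e$ to the group $G_{\omega_be}$, and $X$ is a coset of its kernel. So $|X|$ is a power of $p$. By symmetry it is a power of $q$. Hence $|X|=1$.
\end{proof}

It is enough to evaluate the query in each algebra $\varepsilon_iD$. We keep the zones and segments defined over $D$. The natural orders of $\varepsilon_iD$ are restrictions of those of $D$, so inclusions between orders persist, and nilpotent sets remain nilpotent. For the rest of this section we may therefore assume that $m$ is a power of a prime $p$.

\subsection{Shadows}

Let $A$ be nilpotent, with common order $\le$ and common element $\omega$. Fix one addition $+$ from $A$. By Lemma~\ref{lem:order}, every nested sum over $A$ is monotone in its labels and satisfies
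\begin{equation}\label{eq:omega}
 \omega\,\val(\ell)=\sum_{y\in Y}\omega\,\ell(y).
\end{equation}

Order each index set, and order the leaves lexicographically. The \emph{type} of a list $y^1<\dots<y^s$ of leaves consists of their labels and, for each $j<s$, the first coordinate in which $y^j$ and $y^{j+1}$ differ. We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{lmm}[Shadow lemma]\label{lem:shadow}
Let $m$ be a power of $p$, and let $A$ be nilpotent. There is a constant $d$ with the following property. For every word over $A$ and all index sets, there is a map $\sigma$ from labelings to $D$ such that $\sigma(\ell)\le\val(\ell)$ and, for each $v\in D$,
\begin{equation}\label{eq:shadow}
 [\sigma(\ell)=v]=\sum_{s=0}^{d}\ \sum_{\substack{y^1<\dots<y^s\\ \text{all }\ell(y^j)\ne0}}\gamma_v\bigl(\mathrm{type}(y^1,\dots,y^s)\bigr)\qquad\text{in }\mathbb F_p .
\end{equation}
The coefficient $\gamma_v$ can be computed in polynomial time from the word and the type.
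\end{lmm}

\begin{proof}
Say that a map $Q$ from labelings to an abelian group has \emph{degree at most $d$} if it is a sum of maps that each depend on at most $d$ labels. For $R\subseteq Y$, let $\ell|_R$ agree with $\ell$ on $R$ and be $0$ elsewhere. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
 Q(\ell)=\sum_{R\subseteq Y}\widehat Q(\ell,R),\qquad
 \widehat Q(\ell,R)=\sum_{R'\subseteq R}(-1)^{|R|-|R'|}Q(\ell|_{R'}).
\end{equation}
The term $\widehat Q(\ell,R)$ vanishes if $R$ contains a leaf labeled $0$. The map $Q$ has degree at most $d$ exactly when $\widehat Q(\ell,R)$ vanishes for all $\ell$ and all $|R|>d$.

\medskip\noindent\emph{Step 1: group-valued statistics.}
For $\Gamma\subseteq D$, let $\ell_\Gamma$ be $\ell$ with every label outside $\Gamma$ replaced by $0$. Put
\[
 e_\Gamma=\sum_{v\in\Gamma}\omega v,\qquad F_\Gamma(\ell)=\val(\ell_\Gamma)+e_\Gamma .
\]
By \eqref{eq:omega}, $F_\Gamma$ takes its values in the group $G_{e_\Gamma}$. Let $K$ be as in the definition of nilpotence. We claim that $F_\Gamma$ has degree less than $K$.

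Otherwise $\widehat F_\Gamma(\ell,R)\ne e_\Gamma$ for some $\ell$ and some $|R|\ge K$. For $z\in\{0,1\}^R$ with support $Z$, define
\[
 g(z)=\sum_{R'\subseteq R}(-1)^{|R|-|R'|}F_\Gamma(\ell|_{R'\cap Z}).
\]
Writing each inverse as a sum of $2m-1$ copies makes $g$ a formula with additions from $A$. If $Z\ne R$, the terms cancel in pairs and $g(z)=e_\Gamma$. If $Z=R$, then $g(z)$ is a different element of the same group. By Lemma~\ref{lem:order}(ii), $g$ is a gate, a contradiction.

\medskip\noindent\emph{Step 2: the shadow.}
Fix $\ell$. Call $\Delta\subseteq D$ \emph{sufficient} if $F_\Gamma(\ell)=F_{\Gamma\cap\Delta}(\ell)+e_\Gamma$ for all $\Gamma$. The set $\Delta_0$ of labels that occur in $\ell$ is sufficient. Applying the defining equation twice shows that sufficient sets are closed under intersection. So there is a least sufficient set $\Delta_*\subseteq\Delta_0$. Define $\sigma(\ell)=F_{\Delta_*}(\ell)$. By \eqref{eq:omega} we have $\omega\,\val(\ell)=e_{\Delta_0}$, so
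\[
 \val(\ell)=F_{\Delta_0}(\ell)=\sigma(\ell)+e_{\Delta_0}\ \ge\ \sigma(\ell).
\]
Note that $\sigma(\ell)$ is determined by the $2^{|D|}$ values $F_\Gamma(\ell)$.

\medskip\noindent\emph{Step 3: degree over $\mathbb F_p$.}
Write $F_\Gamma$ as a sum of terms that each depend on fewer than $K$ labels. For $u\in G_{e_\Gamma}$, let $\nu_{\Gamma,u}$ count the terms with value $u$. Then $\sigma$ is determined by the residues of these counts modulo $m$.

By Lucas' theorem, the functions $\nu\mapsto\binom{\nu}{i}\bmod p$ for $0\le i<m$ have period $m$. They form a triangular system, so they span all functions from $\mathbb Z_m$ to $\mathbb F_p$. Thus $[\sigma=v]$ is a linear combination of products of at most $2^{|D|}|D|$ binomial coefficients $\binom{\nu_{\Gamma,u}}{i}$. Such a coefficient counts the $i$-element sets of terms that all have value $u$, so it has degree at most $iK$. Hence $[\sigma=v]$ has degree at most $d=2^{|D|}|D|mK$.

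Now apply \eqref{eq:mobius} to $Q=[\sigma=v]$. The type of $R$ determines the labeled prefix tree of $R$. Zero labels contribute nothing, so this tree determines $F_\Gamma(\ell|_{R'})$ for all $\Gamma$ and all $R'\subseteq R$. Therefore $\widehat Q(\ell,R)$ depends only on the type, and it is computed from a bounded number of such values. This proves \eqref{eq:shadow}.
\end{proof}

We use one constant $d$ for all nilpotent subsets of $\Omega$.

\subsection{The general case}

\paragraph{Guards.}
Compute a tree decomposition $(T,\chi)$ of bounded fractional width, and enlarge $w$ so that Lemma~\ref{lem:td} applies. Fix a top-down ordering in which each segment is contiguous. Attach each input factor to the lowest segment that it meets. Then add the following $\{0,1\}$-valued factors, called \emph{guards}.
\begin{itemize}
\item For each barrier $C$, attach the indicator of $J(U_C)$ to the segment containing $C$.
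\item For each segment $B$ of a zone $W$ and each $t\in T$, attach the indicator of $J(\chi_W(t)\cap B)$ to $B$.
\end{itemize}
The guards do not change the product of all factors, so they do not change $\varphi$.

Let $x$ assign the variables above a segment $B$, and let $y$ assign those of $B$. Define
\[
 h_B(x,y)=\prod_{\psi\text{ attached to }B}\psi(x,y)\ \prod_{B'\text{ child of }B}f_{B'}(x,y),
 \qquad f_B(x)=\val\bigl(h_B(x,\cdot)\bigr),
\]
where the nested sum runs over the variables of $B$ with their tags. By distributivity, $\varphi$ is the product of the values $f_B$ of the root segments. The function $f_B$ depends only on $U_B$. If $B$ is the top segment of a zone, then $f_B$ vanishes outside $J(U_B)$, which has polynomial size.

We tabulate these functions zone by zone, from the bottom up. It remains to compute a single entry. So fix a zone $W$, its top segment $B_0$, and an assignment $x_0\in J(U_{B_0})$. Substitute $x_0$ into the factors. Regard the table of each exit $C$ as a factor with scope $U_C\cap W$, attached to the segment of the parent of $C$. This scope meets that segment, because the subtree of the parent is connected. From now on, the children of a segment are its children inside $W$.

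\paragraph{Witnesses.}
The tags of a segment $B$ form a nilpotent set. Write $\le_B$, $\omega_B$, $+$ and $\sigma_B$ for the associated objects. If $B'$ is a child of $B$, then ${\le_{B'}}\subseteq{\le_B}$, because both lie in one zone.

A \emph{witness} for $B$ is a list $\pi=((y^1,\pi^1),\dots,(y^j,\pi^j))$ with $0\le j\le|D|$. Each $y^i$ is an assignment to $B$, and each $\pi^i$ is a family of witnesses, one for every child of $B$. We write $\emptyset$ for the family of empty lists. Define
\begin{align*}
 \tilde h_B(x,y;\pi')&=\prod_{\psi\text{ attached to }B}\psi(x,y)\ \prod_{B'\text{ child of }B}\tilde f_{B'}(x,y;\pi'_{B'}),\\
 \tilde f_B(x;\pi)&=\sigma_B\bigl(\tilde h_B(x,\cdot\,;\emptyset)\bigr)+\sum_{i=1}^j\omega_B\,\tilde h_B(x,y^i;\pi^i).
\end{align*}
Call $\pi$ \emph{proper} at $x$ if every $\tilde h_B(x,y^i;\pi^i)$ is nonzero and every member of $\pi^i$ is proper at $(x,y^i)$.

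\begin{lmm}\label{lem:witness}
For every witness $\pi$ we have $\tilde f_B(x;\pi)\le_Bf_B(x)$. Equality holds for some witness that is proper at $x$.
\end{lmm}

\begin{proof}
We argue from the lowest segments upward. The inequality for a child $B'$ also holds in the larger order $\le_B$. Multiplication preserves that order, so $\tilde h_B(x,y;\pi')\le_Bh_B(x,y)$ for all $y$ and $\pi'$. Let $u$ be the first term in the definition of $\tilde f_B$. Then
\[
 u\ \le_B\ \val\bigl(\tilde h_B(x,\cdot\,;\emptyset)\bigr)\ \le_B\ f_B(x).
\]
By \eqref{eq:omega}, each remaining term is at most $\omega_Bf_B(x)$. Adding these bounds proves the inequality.

The partial sums in \eqref{eq:omega} form an increasing chain. Keeping only the terms at which it grows, we obtain at most $|D|$ assignments $y^i$ with $h_B(x,y^i)\ne0$ and $\sum_i\omega_Bh_B(x,y^i)=\omega_Bf_B(x)$. For each $y^i$, choose proper witnesses that attain equality in all children. The resulting $\pi$ is proper. Since $u\le_Bf_B(x)$, we get $\tilde f_B(x;\pi)=u+\omega_Bf_B(x)=f_B(x)$.
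\end{proof}

So $f_{B_0}(x_0)$ is the greatest value that $\tilde f_{B_0}(x_0;\cdot)$ takes on proper witnesses. It suffices to decide, for each $v_0\in D$, whether $v_0$ is one of those values. We now express this question in the form of Lemma~\ref{lem:basis}.

\paragraph{The lifted expression.}
Let $\kappa=d+|D|$. A \emph{call} is a pair $(B,\alpha)$, where $B$ is a segment of $W$ with $r$ segments above it in $W$, and $\alpha\in[\kappa]^r$. A call has $\kappa$ \emph{slots}. The first $d$ are \emph{summation slots}, and the others are \emph{witness slots}. Each slot holds a copy of every variable of $B$, with one extra value $\star$. The \emph{child calls} of slot $i$ are the calls $(B',\alpha i)$ for the children $B'$ of $B$. A call is \emph{principal} if $\alpha$ names only witness slots.

Each call also has one \emph{record} variable. Its value is either \emph{idle}, or consists of:
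\begin{itemize}
\item a number $s\le d$, and a type $\tau$ of $s$ leaves with nonzero labels, describing the first $s$ summation slots;
\item a number $j\le|D|$, which is $0$ unless the call is principal, and nonzero labels $\lambda_1,\dots,\lambda_j$ for the first $j$ witness slots;
\item an \emph{output} $v\in D$.
\end{itemize}
The $s+j$ slots described by the record are \emph{active}. An idle record has no active slots and has weight $1$. Any other record has weight
\begin{equation}\label{eq:weight}
 \sum_{u\in D}\gamma_u(\tau)\,\bigl[\,u+\omega_B\lambda_1+\dots+\omega_B\lambda_j=v\,\bigr]\ \in\ \mathbb F_p .
\end{equation}
Multiply the weights of all records by the indicators of the following conditions.
\begin{enumerate}
\item[(C1)] The call of $B_0$ is not idle and has output $v_0$. A child call is idle exactly when its slot is inactive. A copy equals $\star$ exactly when its slot is inactive.
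\item[(C2)] Two consecutive active summation slots agree before the coordinate named by $\tau$, and the second is larger in that coordinate.
\item[(C3)] The label of an active slot is the product, in $D$, of the outputs of its child calls and of the factors attached to its segment. These factors are evaluated on the copies in this slot and in the slots above it.
\end{enumerate}
Let $\mathbf z$ consist of the copies in the witness slots of principal calls. Summing the product over all other variables defines $Q(\mathbf z)\in\mathbb F_p$. A witness is written into $\mathbf z$ in the evident way, with $\star$ in all unused slots.

\begin{lmm}\label{lem:lift}
We have $Q(\mathbf z)=1$ if $\mathbf z$ describes a proper witness $\pi$ with $\tilde f_{B_0}(x_0;\pi)=v_0$. Otherwise $Q(\mathbf z)=0$.
\end{lmm}

\begin{proof}
Consider a non-idle call of $B$. Fix $\mathbf z$, the assignment $x$ held by the slots above the call, and its output $v$. We claim that the total weight of this call and of those below it is the indicator of the following event: their part of $\mathbf z$ describes a witness $\pi$ that is proper at $x$, and $\tilde f_B(x;\pi)=v$. For a call that is not principal, this part of $\mathbf z$ is empty and $\pi$ is the empty list. The lemma is the case $B=B_0$.

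Assume the claim for the child calls. An inactive slot contributes $1$ if all $\mathbf z$-variables in it and below it equal $\star$, and $0$ otherwise. Take an active slot with assignment $y$ and label $\lambda$, and sum over the outputs of its child calls. By (C3), it contributes $1$ if the $\mathbf z$-variables below it describe a family $\pi'$ of proper witnesses with $\tilde h_B(x,y;\pi')=\lambda$, and $0$ otherwise.

Hence the witness slots force $\mathbf z$ to describe a proper witness, and they determine $j$ and $\lambda_1,\dots,\lambda_j$. By (C2), the summation slots run once through every increasing list of at most $d$ leaves in the support of $\tilde h_B(x,\cdot\,;\emptyset)$, with $\tau$ equal to the type of the list. By \eqref{eq:shadow}, summing \eqref{eq:weight} over these lists gives $[\tilde f_B(x;\pi)=v]$.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
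By Lemmas~\ref{lem:witness} and~\ref{lem:lift}, it remains to check that Lemma~\ref{lem:basis} applies to $Q$ with data of polynomial size.

We use the tree $T$. Into the bag at $t$ we put all copies of the variables of $\chi_W(t)$, and the records of all calls of the segments $B$ with $t\in T_B$. By Lemma~\ref{lem:td}, each variable occurs in a subtree. Each weight depends on one record. Conditions (C1) and (C2) split into constraints on a record and the copies of one variable, or on a record and the record of a child call. These fit into bags, since $T_{B'}\subseteq T_B$ for each child $B'$ of $B$.

For (C3), assign each factor attached to $B$ to a node of $T_B$ whose bag contains its scope. Assign each child $B'$ to a node of $T_{B'}$. For each slot of $B$ and each $t\in T_B$, introduce a $D$-valued variable, placed in the bags of $t$ and of its parent. If the slot is inactive, force this variable to be $1$. Otherwise force it to equal the product of the contributions assigned to $t$ and of the corresponding variables at the children of $t$ in $T_B$. At the top of $T_B$, compare it with the label. The new variables are determined by the old ones, so $Q$ is unchanged. All constraints now fit into bags.

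Finally, we bound the lists. A bag involves at most $\delta w'$ segments, each with at most $\kappa^\delta$ slots. A record has $O(n^d)$ values, and a bag has boundedly many $D$-valued variables. Consider a term with a nonzero product, and a slot of $B$. If the slot is inactive, its copies all equal $\star$. If it is active, its label is nonzero, so by (C3) it satisfies the guards of $B$. Its restriction to $\chi_W(t)\cap B$ then lies in $J(\chi_W(t)\cap B)$, which can be listed in time $N^{w'+O(1)}$. The product of these boundedly many lists has polynomial size.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Unique cliques}

We reduce from the multicolored Clique problem. The graph has $k$ vertex classes, each identified with $\{0,1\}^q$. Put $M=2^q$. A \emph{candidate} $u=(u_1,\dots,u_k)$ picks one vertex from each class. Let $z(u)$ be the vector of the $\binom k2$ bits $z_{jj'}(u)=[u_j\text{ is adjacent to }u_{j'}]$.

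It is enough to distinguish graphs with no clique from graphs with exactly one. This is the isolation argument of \cite{VV}, applied to one class at a time. For each class, choose $j\in\{0,\dots,q\}$ uniformly, keep each vertex with probability $2^{-j-1}$, and delete the edges at the other vertices. Suppose the remaining cliques use $\nu\ge1$ vertices of this class. If $2^{j-1}<\nu\le2^j$, then exactly one of them is kept with probability at least $1/8$. So if there is a clique, exactly one survives with probability at least $(8(q+1))^{-k}$. Since $(8(q+1))^k\le f(k)\,M$ for a computable $f$, an FPT number of trials suffices.

\subsection{Embedding a formula}

The next lemma holds over every algebra, finite or not.

\begin{lmm}\label{lem:embed}
Let $C$ be a node in the subtree of $L$, possibly $L$ itself. Let $X\subseteq U_C\setminus V_L$ be a set of variables with a common tag $a$ and $\rho^*(X)\ge k$. Let $g$ be a $\binom k2$-input formula over a subsequence of the tags on the path from $L$ to $C$. Given the graph, we can construct factors in time $f(\varphi,g)\,M^{O(1)}$, with $f$ computable, such that
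\[
 \varphi=\agg{a}_{u}\ g(z(u)).
\]
\end{lmm}

\begin{proof}
By linear programming duality, there are weights $\mu:X\to[0,1]$ with total at least $k$ and with total at most $1$ on each hyperedge. Distribute the $kq$ bits of a candidate among the variables of $X$, giving at most $\lceil q\mu(x)\rceil$ bits to $x$. A hyperedge then sees at most $q+n$ of these bits.

Let $L_1,\dots,L_r$ be nodes on the path, in downward order, whose tags spell the word of $g$. Every variable of $V_{L_j}$ stores an index $i_j\in I_j$. In particular, the variables of $V_C$ store a whole leaf of $g$. They also store a pair $(s,s')$ of $q$-bit strings. A variable that stores nothing has a single value. (An unused value can be added if domains must have two elements.)

Call a tuple on a hyperedge \emph{consistent} if it meets two conditions.
\begin{itemize}
\item Its variables agree on every item that more than one of them stores.
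\item If the hyperedge meets $V_C$ and the stored leaf reads the input $z_{jj'}$, then all bits of $u_j$ and $u_{j'}$ stored in the hyperedge agree with $s$ and $s'$ respectively.
\end{itemize}
All factors are $0$ on inconsistent tuples. One chosen factor that meets $V_C$ takes, on a consistent tuple, the label of the stored leaf. It evaluates this label on the adjacency bit of the vertices $s$ and $s'$ in classes $j$ and $j'$. All other factors are $1$ on consistent tuples. Each factor has at most $2^nM^3|Y|$ nonzero entries, where $Y$ is the set of leaves of $g$.

The sets $V_{L_j}$ and $V_C$ are connected, and each member of $X$ shares a hyperedge with $V_C$. So the full assignments that are consistent everywhere correspond one-to-one to pairs of a candidate $u$ and a leaf. The product at such an assignment is the label of that leaf at $z(u)$.

Evaluate $\varphi$ in a top-down ordering. All of $X$ precedes $V_L$, and its aggregates together form the $+_a$-sum over $u$. The first variable of $V_{L_j}$ lies in $L_j$. Given the earlier variables, its values that extend to a consistent assignment correspond to the choices of $i_j$. Its aggregate is therefore the $j$th sum of $g$. Every other variable has at most one such value, so its aggregate only adds zeros.
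\end{proof}

Over a finite regular algebra, suppose that $g$ is a gate against $a$, with values $v'\not\le_av$. If there is no clique, $\varphi$ is the sum of $M^k$ copies of $v$. If there is exactly one, $\varphi$ is the sum of $v'$ and $M^k-1$ copies of $v$. These two values differ. Otherwise we could add copies of $v$ to both, until the first sum has length $1$ modulo $m$, and obtain $v=v'+_a\omega_av$. So \emph{a gate in Lemma~\ref{lem:embed} distinguishes zero cliques from one}.

\subsection{Unbounded order width}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\rho^*(U_C)$ is unbounded over the barriers of queries in $\Phi$. Given $k$, enumerate $\Phi$ until some barrier $C$ has $\rho^*(U_C)\ge(|\Omega|+1)k$. Let $c$ be its tag, and let $b$ be the tag of its parent $P$. Split $U_C$ into $U_C\cap P$ and at most $|\Omega|$ further parts according to tag. By subadditivity, some part $X$ has $\rho^*(X)\ge k$.

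If $X\subseteq P$, apply Lemma~\ref{lem:embed} with $L=C$ and the gate of Lemma~\ref{lem:gates}(i). Otherwise $X$ lies above $P$ and has some tag $a$. Parts (i) and (ii) of Lemma~\ref{lem:gates} give a gate against $a$ over the word $bc$, and we apply Lemma~\ref{lem:embed} with $L=P$.

In the remaining case, $\fhtw$ is unbounded, so the arity is bounded by some $r$ and the treewidth is unbounded. Graphs of sufficiently large treewidth have a $k\times k$ grid minor \cite{GridMinor}. So we can find a query in $\Phi$ whose primal graph has one. Following \cite{GSS}, each variable in branch set $(j,j')$ stores a vertex of class $j$ and a vertex of class $j'$. The two must be equal if $j=j'$, and adjacent otherwise. All other variables store nothing.

The factors take values in $\{0,1\}$. They check this condition, and they check that variables in the same row agree on their first vertex and that variables in the same column agree on their second. Each factor has at most $M^{2r}$ entries. The assignments with product $1$ correspond one-to-one to the cliques. Whatever the tags are, $\varphi=0$ if there is no clique and $\varphi=1$ if there is exactly one.
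\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Under each of the three algebraic conditions, every twin class is nilpotent; in (a) the twin classes are singletons. So the depth is bounded, and $\ow$ is the frontier by Theorems~\ref{thm:algo} and~\ref{thm:lower}. This proves the ``if'' part of (c). In (a), every non-root node is a barrier, and Remark~\ref{rmk:faqw} applies. In (b), there are no barriers, so $\ow=\fhtw$.

For the converse of (a), let $a\ne b$ and ${\le_b}\subseteq{\le_a}$. The stars \eqref{eq:star} have order width $1$ and depth at most $2$, so they are solvable in polynomial time. Their $\faq$-width is unbounded.

For the converses of (b) and (c), let $A\subseteq\Omega$ be a set that is not nilpotent. Then $|A|\ge2$. For each $k$, exhaustive search finds a $\binom k2$-input gate against some $a\in A$, over a word $b_1\cdots b_r$ with letters in $A$. By prepending a letter with a singleton index set and merging equal neighbors, we may assume that consecutive letters of $ab_1\cdots b_r$ differ. Consider the query
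\[
 \agg{a}_{x_1}\cdots\agg{a}_{x_k}\ \agg{b_1}_{y_1}\cdots\agg{b_r}_{y_r}\ \prod_{j<r}\psi'_j(y_j,y_{j+1})\prod_{i\le k}\psi_i(x_i,y_r).
\]
Its hypergraph is a tree, so $\fhtw=1$. Its expression forest is the path $\{x_1,\dots,x_k\},\{y_1\},\dots,\{y_r\}$. By Lemma~\ref{lem:embed} with $L=\{y_1\}$ and $C=\{y_r\}$, the class of these queries is hard. Taking $A=\Omega$ proves (b). If $A$ is a twin class, the queries have no barriers and so have order width $1$. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reals}]
The upper bound is due to \cite[Proposition~5.9 and Theorem~7.2]{FAQ}, together with \cite{Marx10}. All intermediate numbers have polynomial length.

Let $\faqw$ be unbounded. By Remark~\ref{rmk:faqw}, either $\fhtw$ is unbounded or $\rho^*(U_C)$ is unbounded over the nodes $C$. In the first case the arity is bounded, and the grid reduction applies unchanged. In the second case, choose $X\subseteq U_C$ with a common tag $a$ and $\rho^*(X)\ge k$. Let $L=C$ if the tag of $C$ differs from $a$, and let $L$ be the parent of $C$ otherwise. Then $L$ has the other tag, and $X$ lies above $L$.

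If $a$ is $+$, apply Lemma~\ref{lem:embed} with $g(z)=\max_j(1-z_j)$. The query then counts the candidates that are not cliques. If $a$ is $\max$, use $g(z)=\sum_jz_j$. The query then equals $\binom k2$ exactly when there is a clique.
\end{proof}

\section{Concluding remarks}

Over finite regular algebras, whether two aggregates commute does not decide whether their alternation is costly. The inclusion of their natural orders does. The exponent in Theorem~\ref{thm:algo} depends on the algebra, the order width and the depth, and we have not tried to make it small.

Four cases remain open. The first is unbounded depth over a twin class that is not nilpotent, where Corollary~\ref{cor:frontier}(c) shows that order width is not enough. The second is finite algebras that are not regular, where our proofs of Lemmas~\ref{lem:gates} and~\ref{lem:split} do not apply. The third is queries with product aggregates or free variables. The last is classes in which both the arity and the fractional hypertree width are unbounded. There, even one aggregate leads to submodular width \cite{Marx13} and to the question of counting under it; see \cite{Lanzinger} for recent progress.

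\begin{thebibliography}{99}

\bibitem{FAQ} M.~Abo Khamis, H.~Q. Ngo and A.~Rudra. FAQ: Questions asked frequently. In \emph{PODS}, 2016. Numbered statements refer to the full version, arXiv:1504.04044.

\bibitem{AM} E.~Aichinger and N.~Mudrinski. Some applications of higher commutators in Mal'cev algebras. \emph{Algebra Universalis} 63, 2010.

\bibitem{BT} R.~Beigel and J.~Tarui. On ACC. \emph{Computational Complexity} 4, 1994.

\bibitem{CD} H.~Chen and V.~Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. In \emph{LICS}, 2012.

\bibitem{CM} H.~Chen and S.~Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. In \emph{ICDT}, 2015.

\bibitem{CMT} H.~Chen, F.~Mogavero and S.~M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.

\bibitem{DM} A.~Durand and S.~Mengel. Structural tractability of counting of solutions to conjunctive queries. In \emph{ICDT}, 2013.

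\bibitem{GM} M.~Grohe and D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Transactions on Algorithms} 11(1), 2014.

\bibitem{GSS} M.~Grohe, T.~Schwentick and L.~Segoufin. When is the evaluation of conjunctive queries tractable? In \emph{STOC}, 2001.

\bibitem{Howie} J.~M. Howie. \emph{Fundamentals of Semigroup Theory}. Oxford University Press, 1995.

\bibitem{IK} P.~M. Idziak and J.~Krzaczkowski. Satisfiability in multi-valued circuits. In \emph{LICS}, 2018.

\bibitem{AJAR} M.~Joglekar, R.~Puttagunta and C.~R\'e. AJAR: Aggregations and joins over annotated relations. In \emph{PODS}, 2016. arXiv:1508.07532.

\bibitem{KTK} R.~Kiesel, P.~Totis and A.~Kimmig. Efficient knowledge compilation beyond weighted model counting. \emph{Theory and Practice of Logic Programming} 22, 2022. arXiv:2205.07496.

\bibitem{Lanzinger} M.~Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

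\bibitem{Marx10} D.~Marx. Approximating fractional hypertree width. \emph{ACM Transactions on Algorithms} 6(2), 2010.

\bibitem{Marx13} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{Journal of the ACM} 60(6), 2013.

\bibitem{PS} R.~Pichler and S.~Skritek. Tractable counting of the answers to conjunctive queries. \emph{Journal of Computer and System Sciences} 79(6), 2013.

\bibitem{RS} R.~Raz and A.~Shpilka. Deterministic polynomial identity testing in non-commutative models. \emph{Computational Complexity} 14, 2005.

\bibitem{GridMinor} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B} 41, 1986.

\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47, 1986.

\bibitem{Atlas} B.~Wang, D.~D. Mau\'a, G.~Van den Broeck and Y.~Choi. A compositional atlas for algebraic circuits. In \emph{NeurIPS}, 2024. arXiv:2412.05481.

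\bibitem{WY} R.~Williams and H.~Yu. Finding orthogonal vectors in discrete structures. In \emph{SODA}, 2014.

\end{thebibliography}

\end{document}
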